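# Limits of Refactorization for Vector-Valued Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the convergence of Gaussian belief propagation (BP) can be improved by choosing the factorization of a Gaussian distribution. Scalar distributions generated by pairwise linear observations are known to have a linear Gaussian factorization on which BP converges. We show that this fails for observations of three agents, even if much larger factors may be used. We construct vector-valued models with $M$ agents, three agents per observation, and condition number at most $7$, in which every convergent linear Gaussian factorization has a factor coupling $\Omega(M^{1/8})$ agents. For observations of $k\ge3$ agents and factors of any bounded size $K\ge k$, the worst-case spectral radius of the mean update under the best factorization is exactly $k-1$. The same value is obtained for scalar variables with scalar observations.

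## 1. Introduction

In distributed inference, each agent of a network estimates its own unknowns from local measurements and from messages sent by its neighbors. Gaussian BP is a standard method for this task, since its means are exact whenever it converges (Weiss and Freeman, 2001). For scalar pairwise models, convergence follows from walk-summability (Malioutov et al., 2006) or from a convex decomposition (Moallemi and Van Roy, 2009).

Du et al. (2018) studied BP on linear Gaussian models, whose factors may couple any number of vector variables. They proved that the message information matrices always converge, and that the message means converge if and only if an update matrix $Q$ has spectral radius $\rho(Q)<1$. They also stressed that $Q$ depends on the factorization. Using the factor width of Boman et al. (2005), they rewrote every walk-summable distribution as a convergent model with two variables per factor. They then gave a distribution that is not walk-summable but has a convergent factorization with up to three variables per factor. This raises the question of how far refactorization reaches. If a distribution has some factorization into small factors, does it have a convergent one?

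Li and Wu (2019a) treat general pairwise factorizations, and Li and Wu (2019b) give convergence conditions for a given high-order factorization. Watanabe (2026) constructs a pairwise model on which BP is unstable under every damping. Other work changes the algorithm, by diagonal loading (Johnson et al., 2009) or by reweighting (Ruozzi and Tatikonda, 2013a,b). We know of no earlier divergence result that covers all high-order factorizations of one distribution.

We answer the question negatively. For every $K$ we construct a well-conditioned model with $O(K^8)$ agents and three agents per observation, on which BP diverges under every linear Gaussian factorization whose factors couple at most $K$ agents (Theorem 9). The number, ranks, and positions of the factors are unrestricted. With $k$ agents per observation, the rate of divergence can be forced arbitrarily close to $k-1$, and this is optimal (Corollary 11). A second construction gives scalar examples (Theorem 13). Hence the width-two guarantee of Du et al. (2018) does not extend to width three.

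The proof has three parts. We build information matrices whose sparse square roots consist almost entirely of short columns. We show that, for such matrices, the factors are strong in only a few directions at the BP fixed point. An inertia count then shows that these directions are too few to stabilize the means.

The inertia count is in the spirit of the relation between BP stability and the Bethe Hessian (Watanabe and Fukumizu, 2009). The bounds on square roots use locally positive semidefinite matrices, which form the dual of the factor-width cone (see Permenter and Parrilo, 2018). Johnston et al. (2024) study the related problem of minimizing the number of sparse columns. Our scalar construction borrows the use of locally consistent distributions on graphs of large girth from integrality-gap proofs (Charikar et al., 2009).

Section 2 states the problem, and Section 3 puts the mean update in a symmetric form. Section 4 proves the lower bound. Section 5 gives the matching upper bound and the scalar results, and Section 6 concludes.

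*Notation:* For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite (p.s.d.), and $\nu_t(X)$ is the number of eigenvalues of $X$ larger than $t$. The diagonal block of $X$ at agent $i$ is $X_{ii}$, and $\mathrm{Bdiag}$ forms a block diagonal matrix. A matrix defined on some of the agents is padded with zeros when needed. All projectors are orthogonal.

## 2. Problem Statement and Linear Gaussian Factorizations

Agent $i\in\{1,\dots,M\}$ holds $x_i\in\mathbb R^{N_i}$, and $n=\sum_iN_i$. The posterior density is proportional to $\exp(-\frac12x^TJx+h^Tx)$, with $J\succ0$.

**Definition 1.** A *factorization* of $J$ is a finite sum
$$
J=W^{-1}+\sum_fF_f,\qquad F_f=A_f^TR_f^{-1}A_f,\tag{1}
$$
where $W=\mathrm{Bdiag}\{W_i\}\succ0$, $R_f\succ0$, and $A_f=[A_{f,i}]_{i\in\mathcal B(f)}$ involves only a set $\mathcal B(f)$ of agents. Each $A_{f,i}$ has full column rank. The *width* of the factorization is $\max_f|\mathcal B(f)|$.

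Thus $W_i$ is a prior covariance, and $f$ is the likelihood of an observation of $A_fx$ with noise covariance $R_f$. Different factors may involve the same agents. The way $h$ is shared among priors and factors will play no role.

Du et al. (2018, Section 4.1) show that, from any p.s.d. initialization, the message information matrices converge to the unique positive definite solution of
$$
J_{i\to f}=W_i^{-1}+\sum_{g\ne f}J_{g\to i},\qquad
J_{f\to i}=A_{f,i}^T\Big[R_f+\sum_{j\in\mathcal B(f)\setminus i}A_{f,j}J_{j\to f}^{-1}A_{f,j}^T\Big]^{-1}A_{f,i}.\tag{2}
$$
Here $g$ ranges over the factors that involve $i$. At this solution, the stacked variable-to-factor means follow the synchronous recursion $v^{(\ell)}=-Qv^{(\ell-1)}+\text{const}$. We call the factorization *convergent* if $\rho(Q)<1$. Our lower bounds establish more than the failure of this condition.

**Definition 2.** A factorization *diverges at rate* $\lambda$ if $Q$ has a real eigenvalue $\lambda>1$ with an eigenvector whose addition to the message means changes the belief means.

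In that case, if BP is started at the information matrices (2), the belief means are unbounded for all initial means outside a proper affine subspace.

**Remark 3.** The rank assumption is harmless. Given a decomposition (1) with arbitrary p.s.d. terms $F_f$, it can be met by moving a small multiple of the identity on $\mathcal B(f)$ from $W^{-1}$ into each $F_f$. Our lower bounds on the eigenvalues of $Q$ do not use the assumption and hold at any p.s.d. solution of (2).

## 3. Gaussian BP in Normalized Coordinates

Let $\Lambda_i=W_i^{-1}+\sum_fJ_{f\to i}$ be the information matrix of the belief at agent $i$. Put $\Lambda=\mathrm{Bdiag}\{\Lambda_i\}$ and $P=\Lambda^{-1}$. By (2),
$$
0\preceq J_{f\to i}\preceq(F_f)_{ii},\qquad 0\prec\Lambda_i\preceq J_{ii}.\tag{3}
$$
In the coordinates $\Lambda^{1/2}x$, every belief has covariance $I$. Accordingly, define
$$
\tilde J=P^{1/2}JP^{1/2},\quad \tilde F_f=P^{1/2}F_fP^{1/2},\quad
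Y_f=\mathrm{Bdiag}\{P_i^{1/2}J_{f\to i}P_i^{1/2}\}_{i\in\mathcal B(f)},\quad Z_f=\tilde F_f-Y_f.
$$
Let $\tilde F,Y,Z$ be the direct sums over $f$. They act on the *edge space*, of dimension $n_E=\sum_f\sum_{i\in\mathcal B(f)}N_i$. Let $C$ map $\xi\in\mathbb R^n$ to the list of its restrictions $\xi_f$ to the sets $\mathcal B(f)$. With $V=P^{1/2}W^{-1}P^{1/2}\succ0$, we have
$$
C^T\tilde FC=\tilde J-V,\qquad C^TYC=I-V,\qquad C^TZC=\tilde J-I.\tag{4}
$$
For $\lambda\ge1$, define a quadratic form on $\mathbb R^{n_E}\times\mathbb R^n$ by
$$
q_\lambda(m,\xi)=\frac{\lambda}{\lambda+1}\|m-C\xi\|^2+m^TZm-\lambda\|\xi\|^2.
$$
Its *kernel* is the kernel of the symmetric matrix that represents it.

**Lemma 4.**

(a) $I+Z_f\succ0$, and the diagonal blocks of $(I+Z_f)^{-1}$ are identities.

(b) $Q$ is similar to $(CC^T-I)Z(I+Z)^{-1}$.

(c) If $\lambda>1$ and the kernel of $q_\lambda$ contains a pair $(m,\xi)$ with $\xi\ne0$, then the factorization diverges at rate $\lambda$.

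**Proof.** The product of factor $f$ and its incoming messages has normalized information matrix $\tilde F_f+(I-Y_f)=I+Z_f$. This is positive definite because $J_{i\to f}\succ0$. By the definition of BP, the marginal of the product at agent $i$ is the product of the two messages on the edge $(f,i)$. Its information matrix is $\Lambda_i$, which proves (a).

Perturb the normalized information vectors of the variable-to-factor messages by $g$. These vectors are an invertible linear image of the message means. The means of the above products move by $m=(I+Z)^{-1}g$. By (a), the information vectors of the edge marginals also move by $m$. Those of the outgoing messages therefore move by $m-g=-Zm$. Each variable node forwards the sum over its other edges, so the next perturbation is $-(CC^T-I)Zm$. This proves (b). The normalized belief means move by $-C^TZm$.

The kernel equations of $q_\lambda$ are equivalent to
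$$
(\lambda I+(\lambda+1)Z)m=\lambda C\xi,\qquad C^TZm=\lambda\xi.\tag{5}
$$
They imply $(CC^T-I)Zm=\lambda(I+Z)m$. If $\xi\neq0$, then $m\neq0$, so $g=(I+Z)m$ is an eigenvector. It moves the normalized belief means by $-\lambda\xi\ne0$. ∎

## 4. Divergence Analysis

Throughout this section $J_{ii}=I$ for all $i$. We first control the information matrices, then the means, and finally construct the models.

### 4.1 Strong Directions of the Information Matrices

A vector is *$K$-local* if it is nonzero on at most $K$ agents.

**Definition 5.** The matrix $J$ is *$(K,\gamma,\Delta)$-diffuse* if, for every finite family $\mathcal U$ of $K$-local vectors with $J=\sum_{u\in\mathcal U}uu^T$, and every subfamily $\mathcal S$,
$$
\sum_{u\in\mathcal S}\|u\|^2\le\gamma|\mathcal S|+\Delta.
$$

Diffuseness bounds the factors relative to the diagonal of $J$. BP measures them relative to $\Lambda$, which could be far smaller. The next proposition shows that this loss is confined to few directions.

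**Proposition 6.** Let $0<\tau\le1/10$, and let $J$ be $(K,\tau/40,\Delta)$-diffuse. Every factorization of width at most $K$ satisfies
$$
p:=\sum_f\big[\nu_\tau(\tilde F_f)+\nu_\tau(Y_f)\big]\le46\Delta/\tau.
$$

**Proof.** See Appendix A. ∎

We call the eigenvectors counted by $p$ the *strong directions*.

### 4.2 Divergence of the Message and Belief Means

**Theorem 7.** Let $0<\tau\le1/10$ and $\Delta>0$. Suppose that $J$ is $(K,\tau/40,\Delta)$-diffuse and has $d\ge100\Delta/\tau$ eigenvalues that are at least $\sigma$. If
$$
1\le\lambda_0<\sigma-1-5\tau(\sigma+1),\tag{6}
$$
then every factorization of width at most $K$ diverges at a rate larger than $\lambda_0$.

**Proof.** Write $m=C\xi+e$. Since $\lambda_0/(\lambda_0+1)\ge1/2$,
$$
q_{\lambda_0}(m,\xi)\ge\sum_f\Big[\tfrac12\|e_f\|^2+(\xi_f+e_f)^TZ_f(\xi_f+e_f)\Big]-\lambda_0\|\xi\|^2.\tag{7}
$$
Suppose that $e_f$ is orthogonal to the strong directions of $f$. Then $e_f^T\tilde F_fe_f$ and $e_f^TY_fe_f$ are at most $\tau\|e_f\|^2$. For every $X\succeq0$,
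$$
2|\xi_f^TXe_f|\le5\tau\,\xi_f^TX\xi_f+(5\tau)^{-1}e_f^TXe_f.
$$
Applying this to $\tilde F_f$ and to $Y_f$ shows that the bracket in (7) is at least
$$
\tfrac1{10}\|e_f\|^2+\xi_f^T\big[(1-5\tau)\tilde F_f-(1+5\tau)Y_f\big]\xi_f.\tag{8}
$$
Next suppose that $\xi=\Lambda^{1/2}x$ with $x^TJx\ge\sigma\|x\|^2$. Since $\Lambda\preceq I$, we have $\xi^T\tilde J\xi\ge\sigma\|\xi\|^2$. By (4), summing the second term of (8) over $f$ and subtracting $\lambda_0\|\xi\|^2$ gives at least
$$
\big[(1-5\tau)\sigma-(1+5\tau)-\lambda_0\big]\|\xi\|^2.\tag{9}
$$
The coefficient is positive by (6). Hence $q_{\lambda_0}$ is positive definite on a subspace of dimension at least $n_E-p+d$.

For large $\lambda$, the form $q_\lambda$ is negative definite on $\{m=0\}$, so it has at most $n_E$ positive eigenvalues. Its ordered eigenvalues are continuous in $\lambda$, and thus at least $d-p$ of them vanish somewhere in $(\lambda_0,\infty)$. Consequently, there are distinct values of $\lambda>\lambda_0$ whose kernels have total dimension at least $d-p$.

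Suppose that $\xi=0$ throughout these kernels. By (5), each kernel then lies in the eigenspace of $Z$ for the eigenvalue $-\lambda/(\lambda+1)<-1/2$, and these eigenvalues are distinct. Since $Z\succeq-Y$, the matrix $Z$ has at most $p$ eigenvalues below $-1/2$. Therefore $d\le2p\le92\Delta/\tau$, a contradiction. Lemma 4(c) completes the proof. ∎

### 4.3 Models with No Convergent Factorization of Small Width

We need a diffuse matrix of small width with many eigenvalues above $2$. We take many copies of a small matrix $\Gamma$ and distribute their coordinates among the agents using mutually unbiased bases.

Fix $k\ge3$, a multiple $L$ of $3$, and $0<\eta\le2/k$. A *site* is a pair $(t,a)$, consisting of a *class* $t\in\{1,\dots,k\}$ and a *label* $a\in\{1,\dots,L\}$. Divide the labels equally among three colors. Define $B\in\mathbb R^{L\times L}$ and a matrix $\Gamma$ indexed by sites by
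$$
B_{aa'}=\begin{cases}3(1-\eta)/L,&a,a'\text{ have the same color},\\-3\eta/(2L),&\text{otherwise},\end{cases}
\qquad \Gamma=I+(\mathbf 1\mathbf 1^T-I_k)\otimes B.
$$
Then
$$
|B_{aa'}|\le3/L,\qquad\sum_{a'}|B_{aa'}|=1.\tag{10}
$$
The eigenvalues $\beta$ of $B$ are $1-\eta/2$ (twice), $1-2\eta$, and zeros. Those of $\Gamma$ are $1+(k-1)\beta$ and $1-\beta$. They lie in
$$
\big[\,\eta/2,\ k-(k-1)\eta/2\,\big],\tag{11}
$$
and the upper endpoint occurs twice.

We next write $\Gamma$ in terms of vectors with one nonzero entry per class. Give all classes a common, uniformly random color and the sign $+1$. With probability $k\eta/2$, choose one class uniformly, move it to a uniformly chosen other color, and give it the sign $-1$. In each class, independently choose a uniform label of that class's color. Let $g$ carry the signs at the $k$ chosen sites and zeros elsewhere. Two given classes have different colors with probability $\eta$, so
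$$
\Gamma=L\,\mathbb E[gg^T].\tag{12}
$$

If $r\ge4$ is a power of $4$, then $\mathbb R^r$ has $r/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm r^{-1/2}$ (Calderbank et al., 1997). Take such an $r\ge2L$, and assign a different basis to each label.

Place a copy of $\mathcal H=(\mathbb R^r)^{\otimes k}$ at each site. The site $(t,a)$ is shared by $r$ agents $i=(t,a,b)$, one for each vector $b$ of basis $a$. Agent $i$ owns the range of the projector
$$
E_i=I\otimes\cdots\otimes bb^T\otimes\cdots\otimes I,\qquad\text{with }bb^T\text{ in position }t.
$$
There are $M=kLr$ agents of dimension $r^{k-1}$, and $n=kLr^k$. For $0<\omega<1$, set
$$
J=\big((1-\omega)\Gamma+\omega I\big)\otimes I_{\mathcal H}.\tag{13}
$$
Its diagonal blocks are identities, and its spectrum lies in (11).

This matrix has a factorization of width $k$. Indeed, suppose that $g$ uses the labels $a_1,\dots,a_k$. Then $gg^T\otimes I_{\mathcal H}$ is the sum of $uu^T$ over the vectors $u=g\otimes b_1\otimes\cdots\otimes b_k$, where $b_t$ ranges over basis $a_t$. Each such $u$ is supported on the $k$ agents $(t,a_t,b_t)$. Now use (12), the prior $W^{-1}=\omega I$, and Remark 3.

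**Lemma 8.** For every $K$, the matrix (13) is $\big(K,\ 3K^2/L,\ (\omega+K/\sqrt r)\,n\big)$-diffuse.

**Proof.** See Appendix B. ∎

**Theorem 9.** Fix $k\ge3$ and $0<\varepsilon\le1$. For every $K\ge k$ there is a matrix $J$ on $M=O_{k,\varepsilon}(K^8)$ agents, each of dimension at most $M^{k-1}$, such that:

(a) $J$ has a factorization of width $k$, and its spectrum lies in $[\varepsilon/(2k),\,k]$;

(b) every factorization of $J$ of width at most $K$ diverges at a rate larger than $k-1-\varepsilon$.

For $k=3$ one can instead have spectrum in $[1/3,7/3]$ and rate larger than $6/5$.

**Proof.** Set $\eta=\varepsilon/k$ and $\tau=\varepsilon/(40k)$. Let $L$ be the least multiple of $3$ with $L\ge120K^2/\tau$. Put $\omega=\tau/(100kL)$, and let $r$ be the least power of $4$ with $K/\sqrt r\le\omega$. Then $r\ge2L$, $L=O(K^2)$, and $r=O(K^6)$, so $M=O(K^8)$. Part (a) was shown above.

By Lemma 8, $J$ is $(K,\tau/40,\Delta)$-diffuse with $\Delta=2\omega n$. Its largest eigenvalue has multiplicity $2r^k=100\Delta/\tau$. This eigenvalue is at least $k-\varepsilon/2-k\omega$, which exceeds $\sigma=k-3\varepsilon/4$. Since $5\tau(\sigma+1)\le\varepsilon/6$, condition (6) holds with $\lambda_0=k-1-\varepsilon$. Theorem 7 gives (b).

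For the last claim take $\eta=2/3$, $\tau=1/200$, $\sigma=2.3$, and $\lambda_0=6/5$, and choose $L,\omega,r$ by the same rules. ∎

The last family is easy for other distributed methods. The iteration $x\leftarrow x-\frac34(Jx-h)$ contracts the error by a factor of $3/4$ per step. Yet every convergent BP factorization contains a factor on $\Omega(M^{1/8})$ agents.

## 5. Relationships with Existing Convergence Guarantees

### 5.1 Relationship with Factor Splitting

Splitting factors into copies, and its connection with the Jacobi method, were studied by Ruozzi and Tatikonda (2013a,b). Their device shows that the rate in Theorem 9 is optimal.

**Proposition 10.** Take a factorization of width at most $k$, where $k\ge2$. Replace each factor by $t$ copies with noise covariance $tR_f$. For all large $t$, the resulting factorization of $J$ has $\rho(Q)<k-1$.

**Proof.** Let $J_0=\mathrm{Bdiag}\{J_{ii}\}$. By Cauchy–Schwarz, $F_f\preceq k\,\mathrm{Bdiag}\{(F_f)_{ii}\}$. Hence $0\prec J\prec kJ_0$, and
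$$
\|J_0^{-1/2}JJ_0^{-1/2}-I\|<k-1.
$$
Since $J_{j\to f}\succeq W_j^{-1}$, each copy sends the information matrix $(F_f)_{ii}/t+O(t^{-2})$ to agent $i$. Thus $\Lambda=J_0+O(1/t)$ and $\|Z\|=O(1/t)$, while $\|C\|^2=O(t)$.

Let $\lambda\in\mathbb C$ be an eigenvalue of $Q$ with $|\lambda|\ge1$. By Lemma 4(b), equations (5) hold for some $m\ne0$ and $\xi=C^TZm/\lambda$. For large $t$ they give $m=(I+(1+1/\lambda)Z)^{-1}C\xi$. Hence $\xi\ne0$ and, uniformly in $\lambda$,
$$
\lambda\xi=C^TZ\big(I+(1+1/\lambda)Z\big)^{-1}C\xi=\big(\tilde J-I+O(1/t)\big)\xi.
$$
Therefore $|\lambda|<k-1$ for large $t$. Eigenvalues of modulus less than $1$ satisfy the bound as well. ∎

Combining this with Theorem 9 gives the following result.

**Corollary 11.** For all $K\ge k\ge3$,
$$
\sup_J\ \inf\ \rho(Q)=k-1,
$$
where $J$ ranges over matrices that have a factorization of width at most $k$, and the infimum is over all factorizations of $J$ of width at most $K$. In contrast, every matrix with a factorization of width two has a convergent one of width two.

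### 5.2 Relationship with Walk-Summability and Factor Width

The refactorization of walk-summable models in Du et al. (2018, Section 5.2) has scalar variables and *scalar observations*, meaning that each $F_f$ has rank one. We now show that the obstruction appears in this setting too.

Fix $k\ge3$, $s\ge k+1$, and an integer $\kappa\ge1$. Put
$$
D=\binom{s}{k-1},\qquad D'=\frac{(k-1)D}{s}.
$$
Let $\mathcal G$ be a $D$-regular bipartite graph of girth larger than $4\kappa K+1$ with $D^{O(\kappa K)}$ nodes. Regular graphs with this degree, girth, and size exist by Erdős and Sachs (1963), and we take a bipartite double cover.

Call the nodes on one side *cells* and those on the other side *links*. Each cell carries $s$ scalar agents, and each link carries one. At each cell, label the incident edges $e$ bijectively by the $(k-1)$-subsets $T_e$ of its agents. Let $a_e\in\mathbb R^n$ equal $1/\sqrt{D'}$ on $T_e$, equal $1/\sqrt D$ at the link of $e$, and vanish elsewhere. For $0<\omega<1$, set
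$$
\Gamma=\sum_ea_ea_e^T,\qquad J=(1-\omega)\Gamma+\omega I.\tag{14}
$$
This is a factorization of width $k$ with scalar observations, and $J_{ii}=1$.

We need two spectral facts. First, the indicator vectors of the $n/(s+1)$ cells are mutually $\Gamma$-orthogonal, and each has Rayleigh quotient $k-1$. So $\Gamma$ has at least $n/(s+1)$ eigenvalues that are at least $k-1$. Second, let $y$ equal $\sqrt{D'}$ on cell agents and $\sqrt D$ on link agents. Then $a_e^Ty=k$ and $\sum_ea_e=y$, so $\Gamma y=ky$.

**Lemma 12.** With $\zeta=(k-2)/(k-1)$, the matrix (14) is $\big(K,\ K^2s/D,\ (\omega+K\zeta^\kappa)\,sn\big)$-diffuse.

**Proof.** See Appendix C. ∎

**Theorem 13.** Fix $k\ge3$ and $0<\varepsilon\le1$. For every $K\ge k$ there is a matrix $J$ on $n\le\exp(O_{k,\varepsilon}(K\log^2K))$ scalar agents, having a factorization of width $k$ with scalar observations, such that:

(a) every factorization of width at most $K$ with scalar observations diverges at a rate larger than $k-1-\varepsilon$;

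(b) if $k\ge4$, every factorization of width at most $K$, with factors of any rank, diverges at a rate larger than $k-2-\varepsilon$.

**Proof.** Let $\tau=\varepsilon/(40k)$. Since $D/s\ge(s-1)/2$, we can choose $s=O(K^2)$ with $K^2s/D\le\tau/40$. Put
$$
\Delta=\frac{\tau^2n}{100K(s+1)},\qquad\omega=\frac{\tau^2}{200Ks(s+1)},
$$
and choose $\kappa=O(\log K)$ with $K\zeta^\kappa\le\omega$. Then $n$ is as claimed, and $J$ is $(K,\tau/40,\Delta)$-diffuse by Lemma 12. Part (b) follows from the first spectral fact and Theorem 7, with $\sigma=k-1-3\varepsilon/4$ and $\lambda_0=k-2-\varepsilon$.

For (a), we first show that $Z_f\succ-I/2$ for every factor. By the Sherman–Morrison formula, $(I+Z_f)^{-1}$ is a diagonal matrix minus some $ww^T$. By Lemma 4(a), the matrix $I-(I+Z_f)^{-1}$ has zero diagonal and off-diagonal entries $w_iw_j$. Conjugation by a diagonal sign matrix makes it entrywise nonnegative. By the Perron–Frobenius theorem, its spectral radius equals its largest eigenvalue, which is less than $1$. Hence $(I+Z_f)^{-1}\prec2I$, as required.

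By Proposition 6, at most $46\Delta/\tau$ factors have a strong direction. Obtain $x$ from $y$ by setting to zero the entries of all agents in these factors. Since $D/D'\le s$, this removes at most a fraction $46Ks\Delta/(\tau n)\le\tau/2$ of $\|y\|^2$. As $y$ is an eigenvector of $J\succ0$ and $x^Ty=\|x\|^2$,
$$
x^TJx\ge(1-\omega)k\,\frac{(x^Ty)^2}{\|y\|^2}\ge(1-\tau)k\|x\|^2\ge\sigma\|x\|^2,\qquad\sigma=k-3\varepsilon/4.
$$

Take $\lambda_0=k-1-\varepsilon$, let $\xi$ be a multiple of $\Lambda^{1/2}x$, and let $e$ be arbitrary in (7). If $f$ has a strong direction, then $\xi_f=0$, and its bracket is the positive definite form $e_f^T(I/2+Z_f)e_f$. All other factors satisfy (8). Together with (9), this shows that $q_{\lambda_0}$ is positive definite on a subspace of dimension $n_E+1$.

As in Theorem 7, some $q_\lambda$ with $\lambda>\lambda_0$ has a nonzero kernel vector. Its $\xi$-component is nonzero, by (5) and $Z\succ-I/2$. Lemma 4(c) applies. ∎

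Splitting preserves scalar observations. Hence Corollary 11 also holds when all variables and observations are scalar.

## 6. Conclusions

Refactorization can always make Gaussian BP converge when each observation involves two agents. With three agents per observation, it can require factors of polynomial size, even for well-conditioned models. In the worst case, no choice of bounded-size factors gives a smaller spectral radius than splitting the original ones.

These bounds concern synchronous, undamped BP with p.s.d. factors on the original variables. They do not cover damping, other schedules, or auxiliary variables. Two questions remain open. The width needed for convergence is $\Omega(M^{1/8})$ in the worst case, and a single factor of width $M$ always suffices, but we do not know the correct exponent. Also, for scalar variables and factors of arbitrary rank, Theorem 13(b) starts at $k=4$, and we have not settled $k=3$.

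## Appendix A.

We prove Proposition 6. Let $\gamma=\tau/40$. Two elementary properties are used.

**P A.1:** If $0\preceq X_f\preceq F_f$ for all $f$, then $\sum_f\operatorname{tr}X_f\le\gamma\sum_f\operatorname{rank}X_f+\Delta$. To see this, expand the matrices $X_f$, $F_f-X_f$, and $W_i^{-1}$ spectrally and apply Definition 5.

**P A.2:** If $X\preceq cI+T+T'$ with $T,T'\succeq0$ and $t>c$, then $\nu_t(X)\le\operatorname{tr}T/(t-c)+\operatorname{rank}T'$. Indeed, $x^TXx\le t\|x\|^2$ whenever $x\in\ker T'$ is orthogonal to the eigenvectors of $T$ with eigenvalue above $t-c$.

The second formula in (2) is a Schur complement that depends on $(A_f,R_f)$ only through $F_f$. We may therefore take $R_f=I$ and $A_f=F_f^{1/2}$.

Let $H_f$ be the spectral part of $F_f$ with eigenvalues above $2\gamma$. Then $\gamma\operatorname{rank}H_f\le\frac12\operatorname{tr}H_f$. Using P A.1, we obtain
$$
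F_f\preceq2\gamma I+H_f,\qquad\sum_f\operatorname{tr}H_f\le2\Delta.\tag{15}
$$
Let $\Pi=\mathrm{Bdiag}\{\Pi_i\}$ project onto the eigenvectors of $\Lambda$ with eigenvalue below $1/2$. Put $b=\operatorname{rank}\Pi$ and $\beta=b+4\Delta$. Since $\sum_fJ_{f\to i}\preceq\Lambda_i$,
$$
P\preceq2I+P\Pi,\qquad\sum_{f,i}\operatorname{tr}(P_i\Pi_iJ_{f\to i})\le b.\tag{16}
$$

*Step 1: the matrices $Y_f$.* Block $i$ of $Y_f$ has the same eigenvalues as $J_{f\to i}^{1/2}P_iJ_{f\to i}^{1/2}$. By (3), (15), and (16), this matrix is at most
$$
4\gamma I+2(H_f)_{ii}+J_{f\to i}^{1/2}P_i\Pi_iJ_{f\to i}^{1/2}.
$$
Summed over $f$ and $i$, the traces of the last two terms are at most $\beta$. By P A.2,
$$
p_1:=\sum_f\nu_\tau(Y_f)\le\frac{\beta}{0.9\,\tau}.
$$

*Step 2: the matrices $\tilde F_f$.* Put
$$
\Theta_f=\mathrm{Bdiag}\{J_{i\to f}\}_{i\in\mathcal B(f)},\qquad G_f=A_f\Theta_f^{-1}A_f^T,\qquad S_f=(I+G_f)^{-1}.
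$$
On $\mathcal B(f)$ we have $P\preceq\Theta_f^{-1}$, so
$$
\nu_\tau(\tilde F_f)=\nu_\tau(A_fPA_f^T)\le\nu_\tau(G_f)=\nu_{\tau/(1+\tau)}(I-S_f).
$$
Adding the term $j=i$ to the sum in (2) shows that
$$
(A_f^TS_fA_f)_{ii}\preceq J_{f\to i}.\tag{17}
$$
Also, $\Theta_f^{-1}=P^{1/2}(I-Y_f)^{-1}P^{1/2}$ is at most $2P$ plus a p.s.d. matrix of rank $\nu_\tau(Y_f)$. Insert this into $I-S_f=S_f^{1/2}G_fS_f^{1/2}$, and use (15) and (16). This gives
$$
I-S_f\preceq8\gamma I+S_f^{1/2}\big(4H_f+2A_fP\Pi A_f^T\big)S_f^{1/2}+T_f',
$$
where $T_f'\succeq0$ has rank at most $\nu_\tau(Y_f)$. By (15)–(17), the middle terms have total trace at most $8\Delta+2b=2\beta$. Since $\tau/(1+\tau)-8\gamma\ge0.7\tau$, P A.2 yields
$$
p_2:=\sum_f\nu_\tau(G_f)\le p_1+\frac{2\beta}{0.7\,\tau}\le\frac{4\beta}{\tau}.
$$

*Step 3: the rank $b$.* By $J_{ii}=I$ and (17),
$$
I-\Lambda_i=\sum_f\big[(F_f)_{ii}-J_{f\to i}\big]\preceq\sum_f\big(A_f^T(I-S_f)A_f\big)_{ii}.
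$$
Let $\Phi_f$ project onto the eigenvectors of $G_f$ with eigenvalue above $\tau$. Then $I-S_f\preceq\tau I+\Phi_f$ and $0\preceq A_f^T\Phi_fA_f\preceq F_f$. Using $\operatorname{tr}(\Pi J)=b$ and P A.1, we get
$$
\frac b2\le\operatorname{tr}\big(\Pi(I-\Lambda)\big)
\le\tau\sum_f\operatorname{tr}(\Pi F_f)+\sum_f\operatorname{tr}(A_f^T\Phi_fA_f)
\le\tau b+\gamma p_2+\Delta.
$$
The right side is at most $b/10+(b+4\Delta)/10+\Delta$. Thus $b\le14\Delta/3$ and $\beta\le9\Delta$. Finally, $p\le p_1+p_2\le(10+36)\Delta/\tau$. ∎

## Appendix B.

We prove Lemma 8. Let $J=\sum_{u\in\mathcal U}uu^T$ with $K$-local vectors, and put $\mu=K/\sqrt r$. Note that $\sum_u\|u\|^2=n$.

Regard the component $u_i$ at agent $i$ as a vector of $\mathcal H$ with $E_iu_i=u_i$. A *pair* $(i,j)$ means an ordered pair of agents from different classes. For a pair, $E_i$ and $E_j$ commute, and $E_iE_j$ is a projector of rank $r^{k-2}$. Let $\Gamma_{ij}$ be the entry of $\Gamma$ at the sites of $i$ and $j$, and let $s_{ij}$ be its sign. By (13),
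$$
\sum_uu_iu_j^T=(1-\omega)\Gamma_{ij}E_iE_j.
$$
For any projectors $\Omega_{ij}=\Omega_{ji}\preceq E_iE_j$, define $\phi_\Omega(u)=\sum_{(i,j)}s_{ij}\langle u_i,\Omega_{ij}u_j\rangle$. Then
$$
\sum_u\phi_\Omega(u)=(1-\omega)\sum_{(i,j)}|\Gamma_{ij}|\operatorname{rank}\Omega_{ij}.\tag{18}
$$
Write $\phi$ for the choice $\Omega_{ij}=E_iE_j$. By (10), the right side of (18) is then $(1-\omega)(k-1)n$. Hence the quantities
$$
\delta(u)=(k-1)(1+\mu)\|u\|^2-\phi(u)
$$
sum to $(k-1)(\mu+\omega)n$.

Fix $u$, and put $w_{ij}=E_ju_i$ for each pair in its support. The basis vectors of distinct agents in one class have inner products of absolute value at most $r^{-1/2}$. Apply Gershgorin's theorem to their Gram matrix. It shows that the sum of $E_j$ over the agents of one class in the support is at most $(1+\mu)I$. Therefore $\sum\|w_{ij}\|^2\le(k-1)(1+\mu)\|u\|^2$, where the sum is over pairs in the support. Since $\phi(u)=\sum s_{ij}\langle w_{ij},w_{ji}\rangle$, it follows that
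$$
\delta(u)\ge\tfrac12\sum\|w_{ij}-s_{ij}w_{ji}\|^2\ge0.
$$
The inequality $\langle x,x'\rangle\ge-\frac14\|x-x'\|^2$ now gives, for every choice of $\Omega$,
$$
\phi_\Omega(u)=\sum s_{ij}\langle\Omega_{ij}w_{ij},\Omega_{ij}w_{ji}\rangle\ge-\delta(u).\tag{19}
$$

Given $\mathcal S$, let $\Omega_{ij}$ project onto the span of the vectors $w_{ij}$ and $w_{ji}$ arising from those $u\in\mathcal S$ whose support contains $i$ and $j$. These vectors lie in the range of $E_iE_j$, and
$$
\sum_{(i,j)}\operatorname{rank}\Omega_{ij}\le2K^2|\mathcal S|.
$$
For $u\in\mathcal S$ we have $\phi_\Omega(u)=\phi(u)\ge(k-1)\|u\|^2-\delta(u)$. Apply (19) to the other vectors, and bound (18) using (10). We obtain
$$
(k-1)\sum_{u\in\mathcal S}\|u\|^2-(k-1)(\mu+\omega)n\le\frac{6K^2}{L}|\mathcal S|.
$$
Dividing by $k-1\ge2$ proves the lemma. ∎

## Appendix C.

We prove Lemma 12. Let $J=\sum_{u\in\mathcal U}uu^T$ with $K$-local vectors, and fix $\mathcal S$. Call a path *short* if it has at most $2\kappa$ edges. By the girth assumption, two nodes of $\mathcal G$ are joined by at most one short path.

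For each $u\in\mathcal S$ and each two distinct nodes that meet its support, delete one edge of the short path between them, if there is one. Call the remaining graph $\mathcal G'$. At most $K^2|\mathcal S|/2$ edges have been deleted.

On any subtree of $\mathcal G'$, define a centered Gaussian Markov field as follows. Each cell carries a vector $x\sim\mathcal N(0,I_s)$, and each link carries a variable $z\sim\mathcal N(0,s)$. Across an edge $e$ they are related by
$$
z=-\sqrt s\,\langle t_e,x\rangle,\qquad t_e=\mathbf 1_{T_e}/\sqrt{k-1}.
$$
These edge distributions have consistent node marginals, so they define a Markov field on the tree. For each edge $e$ of the tree, the field is almost surely orthogonal to $a_e$.

The covariance of two variables depends only on the path between their nodes. For distinct nodes it is a product of two end factors, each of absolute value at most $\sqrt s$, and one factor $\langle t_e,t_{e'}\rangle\in[0,\zeta]$ for each interior cell. A path that is not short has at least $\kappa$ interior cells. Its covariance therefore has absolute value at most $s\zeta^\kappa$.

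Define a symmetric matrix $X$ by letting $X_{ij}$ be this covariance if the nodes of $i$ and $j$ coincide or are joined by a short path in $\mathcal G'$. Set $X_{ij}=0$ otherwise. We establish three bounds.

*Local vectors.* Let $u$ be $K$-local. Group the nodes that meet its support by the transitive closure of being joined by a short path in $\mathcal G'$. Entries of $X$ between different groups vanish. Each group, together with all short paths between its members, lies in a ball of $\mathcal G'$ of radius $2\kappa K$, and this ball is a tree. On the group, $X$ thus differs entrywise from a covariance matrix by at most $s\zeta^\kappa$. Hence
$$
u^TXu\ge-Ks\zeta^\kappa\|u\|^2.
$$

*Vectors of $\mathcal S$.* If $u\in\mathcal S$, the deletions make $X$ diagonal on the support of $u$, with diagonal entries $1$ or $s$. Hence $u^TXu\ge\|u\|^2$.

*The matrix $J$.* A retained edge has $a_e^TXa_e=0$. The endpoints of a deleted edge are joined by no short path in $\mathcal G'$, so such an edge has $a_e^TXa_e=(k-1)/D'+s/D=2s/D$. Since $\operatorname{tr}X\le sn$,
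$$
\operatorname{tr}(XJ)\le\frac{K^2s}{D}|\mathcal S|+\omega sn.
$$

Combining these bounds with $\sum_u\|u\|^2=n$ gives
$$
\sum_{u\in\mathcal S}\|u\|^2-Ks\zeta^\kappa n\le\sum_{u\in\mathcal U}u^TXu=\operatorname{tr}(XJ)\le\frac{K^2s}{D}|\mathcal S|+\omega sn.
$$
This proves the lemma. ∎
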